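# On Concave-Linear Fractional Programming by Variable Metric Methods with Exact Line Searches

Claude

*Autonomous unpublished manuscript*

This paper determines how far the parametrization in Dinkelbach's algorithm can be dispensed with when a variable metric method is used. We maximize the quotient of a twice continuously differentiable concave function and a positive linear function $D$, assuming that the initial level set lies in the interior of the compact convex feasible set. The DFP and BFGS methods with exact line searches, applied directly to the quotient, converge to the optimal value whenever

$$\max D/\min D\le\kappa^*=1+\sqrt3+\sqrt{3+2\sqrt3}=5.2745\ldots$$

This constant cannot be increased. For every larger bound we construct a program, in a dimension depending on the bound, on which both methods approach a cycle of nonoptimal points. Numerical data for one such cycle are given in the Appendix.

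## 1. Introduction

Two ways of solving a concave-convex fractional program appear in Dinkelbach's paper [4]. The first replaces the quotient by a sequence of concave subproblems. The second is proposed in his closing remark: since every local maximum of the quotient is global, an arbitrary gradient method could be applied to the quotient itself. We examine this remark for the method of Davidon, Fletcher and Powell (DFP) [6] and for the BFGS method. With exact line searches the two generate the same points, as Dixon [5] showed.

For a concave objective, that is, for a constant denominator, convergence is due to Powell [9], who later treated BFGS with inexact searches [10]. Without concavity there are positive results for two variables (Powell [12]) and for sequences already known to converge (Pu and Yu [13]). General smooth objectives admit counterexamples; see Dai [1], [2], Mascarenhas [7], [8] and, recently, Diao [3]. These results neither prove convergence on a class of quotients nor supply a quotient of the kind considered here on which it fails.

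We show that for linear denominators the answer is governed by the range of the denominator, and we find the exact threshold. The argument compares two semidefinite matrices carried by the method. Both are fed when the iterates move through the range of $D$, and both are drawn upon when the motion is reversed. At $\kappa^*$ the supply equals the demand.

Several tools are borrowed. Lemma 1 is a form of the known representation of the updates by conjugate directions (cf. [5], [11]), and the comparison of trace and determinant in Lemma 3 is Powell's [10]. Prescribing geometrically scaled iterates and interpolating afterwards follows [1], [7], [8]. The reuse of old gradient differences as new gradients occurs in Mascarenhas's examples.

Section 2 states the method and proves two lemmas on matrices. Section 3 establishes convergence up to $\kappa^*$, and Section 4 constructs the examples beyond it. Section 5 relates the results to the parametric algorithm.

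## 2. The Relationship between the Variable Metric Method and Paths of Semidefinite Matrices

Let $S\subset E^n$ be compact and convex. Let $N$ be concave and twice continuously differentiable on a neighborhood of $S$, and let $D(x)=e\cdot x+\text{const}$ be positive on $S$. Our problem is

$$\text{(I)}\qquad q_0=\max\{q(x)=N(x)/D(x)\mid x\in S\}.$$

Its *spread* is $\max_S D/\min_S D$. A point $x_1$ is *admissible* if the compact convex set $S_1=\{x\in S\mid q(x)\ge q(x_1)\}$ lies in the interior of $S$. The method is as follows.

**(A)** Choose an admissible $x_1$ and a symmetric positive definite $H_1$.

**(B)** Put $g_k=\nabla q(x_k)$ and stop if $g_k=0$. Otherwise let $x_{k+1}$ maximize $q$ on the part of the ray $x_k+tH_kg_k$, $t\ge0$, that lies in $S$.

**(C)** Put $s_k=x_{k+1}-x_k$, $y_k=g_k-g_{k+1}$ and $\sigma_k=g_k\cdot s_k$. Omitting the index $k$, take for $H_{k+1}$ either

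$$H-\frac{Hyy^TH}{y\cdot Hy}+\frac{ss^T}{\sigma}\quad\text{(DFP)}\qquad\text{or}\qquad\Big(I-\frac{sy^T}\sigma\Big)H\Big(I-\frac{ys^T}\sigma\Big)+\frac{ss^T}{\sigma}\quad\text{(BFGS)},$$

and return to (B).

Admissibility gives $g_{k+1}\cdot s_k=0$, so $y_k\cdot s_k=\sigma_k>0$. If the method stops, then $x_k$ maximizes the concave function $N-q(x_k)D$ with value zero, and hence solves (I).

We write $\Delta$ for the forward difference in $k$, and put

$$d_k=\frac{H_kg_k}{g_k\cdot H_kg_k}=\frac{s_k}{\sigma_k},\qquad u_k=D(x_k),\qquad\gamma_k=\frac1{u_k},\qquad h_k=e\cdot d_k .$$

Thus $\Delta u_k=\sigma_kh_k$. The constant $\kappa^*$ enters through the following fact: for $\kappa>1$,

$$(\kappa-1)(1-\kappa^{-3})-3(1+1/\kappa)^2\quad\text{has the sign of}\quad\kappa-\kappa^*.\tag{1}$$

Indeed, $\kappa$ times this expression is $t^2-4t-8$ with $t=\kappa+1/\kappa$.

A *frame* at stage $k$ is a list of pairs $(c_i,v_i)$, $1\le i<n$, such that $(c_1,\dots,c_{n-1},g_k)$ and $(v_1,\dots,v_{n-1},d_k)$ are dual bases and

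$$H_k=\sum_i v_iv_i^T+\beta d_kd_k^T\quad\text{for some }\beta>0.$$

Any $H_k^{-1}$-orthonormal basis $(v_i)$ of $g_k^\perp$ yields a frame. A frame may be *rotated* by recombining the $c_i$ and the $v_i$ with the same orthogonal matrix.

**Lemma 1:** Let $s_k=\sigma_kd_k$ with $\sigma_k>0$, and let $g_{k+1}\ne0$ be orthogonal to $d_k$. Rotate a frame so that $g_{k+1}=\sqrt{\tau_k}\,c_1$ with $\tau_k>0$. Then, for either update, $d_{k+1}=d_k+v_1/\sqrt{\tau_k}$, and replacing $(c_1,v_1)$ by $(y_k/\sqrt{\sigma_k},\sqrt{\sigma_k}\,d_k)$ gives a frame at stage $k+1$.

*Proof:* The rotation exists because the $c_i$ span $d_k^\perp$. Put $d^+=d+v_1/\sqrt\tau$. We have $y\cdot d=1$, $y\cdot v_1=-\sqrt\tau$, and $y\cdot v_i=0$ for $i>1$. Hence the new lists, completed by $g_{k+1}$ and $d^+$, are dual. Substitution in (C) gives

$$H_{k+1}=\sigma dd^T+\sum_{i>1}v_iv_i^T+\beta^+d^+(d^+)^T,$$

where $\beta^+=\beta\tau/(\beta+\tau)$ for DFP and $\beta^+=\tau$ for BFGS. Thus $H_{k+1}g_{k+1}=\beta^+d^+$. ∎

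The positive semidefinite matrices $C_k=\sum c_ic_i^T$ and $V_k=\sum v_iv_i^T$ are unchanged by rotations. They satisfy

$$\Delta C_k=y_ky_k^T/\sigma_k-g_{k+1}g_{k+1}^T/\tau_k,\qquad C_kd_k=0,\tag{2}$$

$$\Delta V_k=\sigma_kd_kd_k^T-\tau_k\Delta d_k\Delta d_k^T,\qquad V_kg_k=0.\tag{3}$$

Moreover, step $k$ multiplies $\det(c_1,\dots,c_{n-1},g_k)^2$ by $\tau_k/\sigma_k$.

The next lemma will let us use (2) without assuming that the directions of the gradients converge. All matrix norms are Frobenius norms.

Call a compact set $\Gamma$ of pairs $(a,z)$ of nonzero vectors in $E^r$ *separated* if, for any $(a,z),(\bar a,\bar z)\in\Gamma$,

$$a\cdot\bar z=0\iff a=\bar a.$$

The vectors $a$ are its *normals*. A *test function* is a Lipschitz function $\Psi$ on symmetric matrices that is positively homogeneous of degree one.

Distinct normals are not parallel. Hence every continuous function $w$ of the normals is a uniform limit of functions $\Psi(aa^T)$, with $\Psi\ge0$ if $w\ge0$. To see this, approximate $w(a)/\|a\|^2$ by a Lipschitz function of $aa^T/\|a\|^2$ on the unit sphere and extend homogeneously.

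A *$\delta$-path* on $[t_0,t_1]$ consists of a Lipschitz family $M(t)$ of positive semidefinite matrices and step functions $(a(t),z(t))\in\Gamma$ and $\rho(t)\in[-1,1]$, such that $z(t)$ is always within distance $\delta$ of $\ker M(t)$. Its *defect* is

$$\mathcal E=\int\|\dot M-\rho\,aa^T\|\,dt.$$

**Lemma 2:** For every separated $\Gamma$, test function $\Psi$ and $\eta>0$ there is a $\delta>0$ such that every $\delta$-path satisfies

$$\Big|\Psi(M(t_1))-\Psi(M(t_0))-\int\rho\,\Psi(aa^T)\,dt\Big|\le\eta(t_1-t_0)+\frac{\|M(t_0)\|+\mathcal E}{\delta}.$$

*Proof:* We use induction on $r$. For $r=1$ the set $\Gamma$ is empty. Call the left side the *error*. It is at most $A(t_1-t_0+\mathcal E)$ for a constant $A$. Let $L>0$ be a Lipschitz constant of $\Psi$, and put $\Lambda=4L/\eta$.

a) Call a path a *block* if $t_1-t_0=\Lambda\min\|M\|>0$. It suffices to find $\delta$ such that every block has error at most $\eta(t_1-t_0)+\mathcal E/\delta$.

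Indeed, if $M$ never vanishes, we cut off blocks from the right. After finitely many cuts the remainder has length at most $\Lambda\|M(t_0)\|$, and the crude bound applies to it. If $M$ has zeros, we apply this, by passage to the limit, to each interval between them. Only the first interval can begin with $M\ne0$. Almost everywhere on the zero set, $M$ and $\Psi(M)$ have derivative zero, so this set contributes at most $L\mathcal E$. The lemma follows after decreasing $\delta$.

b) Suppose there is no such $\delta$. Take violating blocks $M_j$ with $\delta_j\to0$, and rescale time and matrices by a common factor so that their interval is $[0,1]$. The crude bound forces $\mathcal E_j\to0$. Along a subsequence, $M_j(t)$ and $\int_0^t\rho_j\Psi(a_ja_j^T)$ converge uniformly to Lipschitz functions $M(t)$ and $Y(t)$, with

$$\min\|M\|=1/\Lambda,\qquad|\Psi(M(1))-\Psi(M(0))-Y(1)|\ge\eta.\tag{4}$$

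Put $\Gamma_t=\{(a,z)\in\Gamma\mid M(t)z=0\}$. By compactness, $\Gamma_t$ is nonempty, and the distance from $(a_j(s),z_j(s))$ to $\Gamma_t$ tends to zero as $j\to\infty$ and $s\to t$.

c) Let $t\in(0,1)$ be a point of differentiability of $M$ and $Y$. We claim that

$$(\dot M,\dot Y)\ \text{ is a multiple of }\ (aa^T,\Psi(aa^T))\ \text{ for every normal }a\text{ of }\Gamma_t.\tag{5}$$

If $\Gamma_t$ has only one normal, this follows from b). If it has several, we show that $(\dot M,\dot Y)=0$.

Let $P$ be the orthogonal projection onto $K=\ker M(t)$. We have $\dim K<r$ by (4). On the normals of $\Gamma_t$ the map $P$ is injective and nowhere zero, since $Pa\cdot\bar z=a\cdot\bar z\neq0$ whenever $(\bar a,\bar z)\in\Gamma_t$ and $\bar a\ne a$. Thus the pairs $(Pa,z)$ from $\Gamma_t$ form a separated set in $K$.

For $X$ near $M(t)$ define the Schur complement $\Sigma(X)$ on $K$ by

$$z\cdot\Sigma(X)z=\min_{v\perp K}\,(z+v)\cdot X(z+v).$$

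The map $\Sigma$ is smooth, and its derivative at $M(t)$ is $X\mapsto PXP$. If $X$ is positive semidefinite, so is $\Sigma(X)$, and $P\ker X\subset\ker\Sigma(X)$.

On $[t,t+h]$ replace each $(a_j,z_j)$ by a nearest pair of $\Gamma_t$ and project it. For any fixed $\delta'>0$, this makes $\Sigma(M_j)$ a $\delta'$-path in $K$ when $h$ is small and $j$ is large. The upper limit of its defect as $j\to\infty$ is $o(h)$. Also $\Sigma(M(t))=0$ and $\Sigma(M(t+h))=o(h)$, because a positive semidefinite family has derivative zero at an interior zero where it is differentiable.

The induction hypothesis and approximation by test functions now give

$$\limsup_{j\to\infty}\Big|\int_t^{t+h}\rho_j\,w(a_j)\Big|=o(h)$$

for every continuous $w$. Taking for $w$ the entries of $aa^T$, and then $\Psi(aa^T)$, proves the claim.

d) Each $M(t)$ has a unique decomposition $M(t)=B(t)+b\,aa^T$ in which $b\ge0$, $a$ is a normal, and $B(t)$ is positive semidefinite with no normal in its range. To see this, fix $(\bar a,\bar z)\in\Gamma_t$. Separation excludes every normal other than $\bar a$ from the range of $M(t)$. So we may take $a=\bar a$, and $b$ must be the largest number for which $M(t)-b\,\bar a\bar a^T$ is positive semidefinite. This choice has the required properties. Put

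$$J(t)=Y(t)-\Psi(M(t)-B(t)).$$

We prove by downward induction on $i$ that $(B,J)$ is constant on each closed interval on which $\operatorname{rank}M\ge i$. For $i=r$ there is no such interval.

Let $F$ be the closed subset of the interval where the rank equals $i$. We may assume that it is nonempty. On each component of its complement, $(B,J)$ is constant by the induction hypothesis, and $\operatorname{rank}B\ge i$. By compactness and uniqueness of the decomposition, these constants persist at the endpoints. At an endpoint in $F$ the rank forces $b=0$, so that $(M,Y)=(B,J)$ there.

Consequently the restriction of $(M,Y)$ to $F$ extends to a Lipschitz function $(\tilde M,\tilde Y)$ that is constant on the gaps. Almost everywhere, its derivative either vanishes or is given by (5). For $z\in\ker\tilde M(t)$, semidefiniteness gives $z\cdot\dot{\tilde M}z=0$. Since $\dot{\tilde M}$ is symmetric of rank at most one, $\dot{\tilde M}z=0$.

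The rank of $\tilde M$ is constant, so the projection $\Pi$ onto its kernel is Lipschitz. Differentiating $\tilde M\Pi=0$ gives $(I-\Pi)\dot\Pi=0$, which for orthogonal projections implies $\dot\Pi=0$. Thus $\Gamma_t$ is the same for all $t\in F$. By (5), $(\tilde M,\tilde Y)$ moves parallel to $(aa^T,\Psi(aa^T))$ for one fixed normal $a$ of this set. Such a motion leaves $(B,J)$ unchanged, and the downward induction is complete.

Hence $B$ and $J$ are constant on $[0,1]$, and $\|B\|\le\min\|M\|=1/\Lambda$. Therefore $|\Psi(M(t))-Y(t)+J|\le L/\Lambda=\eta/4$ for all $t$. This contradicts (4). ∎

## 3. Convergence for Programs with Spread at Most $\kappa^*$

In Lemmas 3 and 4 we suppose that the method does not stop and that $q_k=q(x_k)$ increases to a limit $q^*<q_0$. Scale $N$ and $D$ so that $1\le D\le\kappa$ on $S_1$. Put

$$G_k=u_kg_k=\nabla N(x_k)-q_ke,\qquad\pi_k=\frac{(\Delta\gamma_k)^2}{\sigma_k},\qquad\nu_k=\frac{\gamma_{k+1}^2}{\tau_k},\qquad T_K=\sum(\pi_k+\nu_k).$$

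Sums and products without limits run over $1\le k\le K$.

**Lemma 3:** We have $y_k=-\Delta\gamma_k\,G_{k+1}+O(\sqrt{\sigma_k})$ and $T_K/K\to\infty$.

*Proof:* The derivative of $q(x_k+ts_k)$ is $\sigma_k$ at $t=0$, vanishes at $t=1$, and has a Lipschitz constant $L$ independent of $k$. Hence $\Delta q_k\ge\sigma_k^2/2L$, and $\sigma_k\to0$.

Concavity of $N-q_kD$ gives $u_{k+1}\Delta q_k\le u_k\sigma_k$. Therefore

$$(\nabla N(x_k)-\nabla N(x_{k+1}))\cdot s_k=u_k\sigma_k-\Delta q_k\Delta u_k=O(\sigma_k).$$

The difference of gradients is the image of $s_k$ under a bounded positive semidefinite matrix, so its squared norm is $O(\sigma_k)$. Thus $\Delta G_k=O(\sqrt{\sigma_k})$, and the first assertion follows from $y_k=-\Delta\gamma_kG_{k+1}-\gamma_k\Delta G_k$.

By (2), $\operatorname{tr}C_{K+1}=O(K+T_K)$. Hadamard's inequality for the frame now gives $\prod(\tau_k/\sigma_k)=O((K+T_K)^{n-1})$. Since $1/\tau_k\le\kappa^2\nu_k$, the inequality of the means yields

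$$\prod\sigma_k^{-1}\le O((K+T_K)^{n-1})\,(\kappa^2T_K/K)^K.$$

The $K$th root of the left side tends to infinity. Hence $T_K/K$ has no bounded subsequence. ∎

**Lemma 4:** $\sum\nu_k\le\sum\pi_k+o(T_K)$.

*Proof:* For $x\in S_1$ define vectors of $E^{n+1}$ by

$$z(x)=(x,1),\qquad a(x)=D(x)\,(\nabla q(x),-\nabla q(x)\cdot x).$$

Let $\Gamma$ consist of the pairs $(a(x),z(x))$ with $q(x)=q^*$. At such a point, $X\mapsto a(x)\cdot z(X)$ is the tangent function of the concave function $N-q^*D$. It is nonzero because $q^*<q_0$. If it vanishes at another point $\bar x$ with $q(\bar x)=q^*$, then it touches $N-q^*D$ there too, and so $a(\bar x)=a(x)$. Thus $\Gamma$ is separated.

Let $M_k$ be the matrix of the quadratic form $(X,t)\mapsto(X-tx_k)\cdot C_k(X-tx_k)$. Since $C_ks_k=0$, we may replace $x_k$ by $x_{k+1}$ in this definition. Hence both $M_k$ and $M_{k+1}$ annihilate $z(x_{k+1})$. By (2) and Lemma 3,

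$$\Delta M_k=(\pi_k-\nu_k)\,a(x_{k+1})a(x_{k+1})^T+O(1+\sqrt{\pi_k}).$$

Join $M_k$ to $M_{k+1}$ linearly in time $\pi_k+\nu_k$. On this interval take $\rho=(\pi_k-\nu_k)/(\pi_k+\nu_k)$ and a pair of $\Gamma$ nearest to $(a(x_{k+1}),z(x_{k+1}))$. The distance to that pair tends to zero. So for every $\delta$ we obtain a $\delta$-path after omitting a fixed number of initial steps. Up to step $K$, its defect is $O(K+\sqrt{KT_K})+o(T_K)=o(T_K)$.

Given $\eta>0$, choose a test function $\Psi\ge0$ with $|\Psi(aa^T)-1|\le\eta$ for all normals. Lemma 2 gives $\sum(\pi_k-\nu_k)\ge-2\eta T_K-o(T_K)$. Since $\eta$ is arbitrary, the assertion follows. ∎

**Theorem 1:** Under the assumptions of Section 2, let the spread of (I) be at most $\kappa^*$. Then, for every admissible $x_1$ and every positive definite $H_1$, the method either stops at a solution or satisfies $q(x_k)\to q_0$.

*Proof:* Suppose not. Since $S_1$ is interior to $S$ and $D$ is linear, we may take $1<\kappa<\kappa^*$ above.

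a) Define $\theta>0$ by $\theta^2=(1-\kappa^{-3})/(3(\kappa-1))$, and let

$$\Phi(u)=\theta u-\frac1{3\theta u^3}+\text{const}.$$

Both $\Phi(u)-2/u$ and $\Phi(u)+2/u$ are nondecreasing, because $\theta+1/(\theta u^4)\ge2/u^2$. By (1),

$$\Phi(\kappa)-\Phi(1)=2\sqrt{(\kappa-1)(1-\kappa^{-3})/3}<2+2/\kappa.$$

So on $[1,\kappa]$ the maximum of the first function is below the minimum of the second. We can therefore choose the constant, and a number $\alpha\in(0,1)$, so that $|\Phi(u)|\le2\alpha/u$ on this interval.

b) Write $\Phi_k=\Phi(u_k)$. We have $h_k\Delta u_k=\sigma_kh_k^2\ge0$ and $\pi_k=h_k\Delta u_k/(u_ku_{k+1})^2$. Since $u_k^2+u_ku_{k+1}+u_{k+1}^2\ge3u_ku_{k+1}$, it follows that

$$\theta\sigma_kh_k^2+\pi_k/\theta\le h_k\Delta\Phi_k.\tag{6}$$

We claim that, for infinitely many $K$,

$$\sum h_k\Delta\Phi_k\le2\alpha\sum\gamma_{k+1}|\Delta h_k|+O(1).\tag{7}$$

The left side equals $h_K\Phi_{K+1}-h_1\Phi_1-\sum_{k<K}\Phi_{k+1}\Delta h_k$. Thus (7) holds whenever $h_Kh_{K+1}\le0$, for then $|h_K|\le|\Delta h_K|$.

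If this happens only finitely often, $u_k$ is eventually monotone, and $\sum_{k\ge j}|\Delta\Phi_k|\le2\alpha/\kappa$ for some fixed $j$. In that case (7) follows from $\max_{k\le K}|h_k|\le|h_1|+\sum|\Delta h_k|$.

c) We have $2\gamma_{k+1}|\Delta h_k|\le\theta\tau_k(\Delta h_k)^2+\nu_k/\theta$. Also (3), applied to $e$, gives $\sum\tau_k(\Delta h_k)^2\le\sum\sigma_kh_k^2+O(1)$. Combining these with (6) and (7), we obtain

$$\sum\pi_k\le\alpha\sum\nu_k+O(1)$$

for infinitely many $K$. Along these $K$, Lemma 4 makes both sums $o(T_K)$. This is impossible, since together they equal $T_K$. ∎

## 4. Cycling for Every Bound on the Spread Greater than $\kappa^*$

Fix $\kappa>\kappa^*$. We first prescribe the scalars of Section 2, then construct vectors that realize them, and finally fit a concave numerator.

Take a subdivision of $[1,\kappa]$ into $l$ intervals. Let $u_k$, for all integers $k$, be periodic with period $P=2l+4$. In one period it rises through the subdivision, makes two *idle* steps at $\kappa$, falls through the subdivision, and makes two idle steps at $1$. Number the steps so that steps $0$ and $1$ are idle. Put $\gamma_k=1/u_k$, $\bar h_k=\operatorname{sign}\Delta u_k$, and

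$$\bar\sigma_k=\begin{cases}|\Delta u_k|&\text{if }\Delta u_k\ne0,\\ \sigma^\circ&\text{otherwise,}\end{cases}\qquad\bar\tau_k=\begin{cases}\gamma_{k+1}/\theta&\text{if }\Delta\bar h_k\ne0,\\ \tau^\circ&\text{otherwise.}\end{cases}$$

By (1) we can choose $\theta$ with

$$\frac{1+1/\kappa}{\kappa-1}<\theta<\frac{1-\kappa^{-3}}{3(1+1/\kappa)}.$$

Let $\bar a$ be the mean over a period of $\bar\sigma_k\bar h_k^2-\bar\tau_k(\Delta\bar h_k)^2$, and let $\bar b$ be the mean of $(\Delta\gamma_k)^2/\bar\sigma_k-\gamma_{k+1}^2/\bar\tau_k$. Neither depends on $\sigma^\circ$. We have

$$P\bar a=2(\kappa-1)-2(1+1/\kappa)/\theta>0.$$

For a fine subdivision, and then a large $\tau^\circ$, the number $P\bar b$ is arbitrarily close to $2\int_1^\kappa u^{-4}du-2\theta(1+1/\kappa)>0$. Fix these choices so that $\bar b>0$.

Next choose $B\ge1$ bounding all $\sqrt{\bar\tau_k}$, and all $1/\sqrt{\bar\sigma_k}$ at steps that are not idle. Define periodic weights by $W_k=(6B^2)^k$ for $1\le k\le P$. Then

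$$(2BW_{k-1}+BW_k)/\sqrt{\bar\sigma_k}\le W_{k+1}/2\tag{8}$$

holds for $2\le k<P$ whenever $\sigma^\circ\ge1$. The two remaining steps are idle. Fix $\sigma^\circ$ so large that (8) holds for them too.

Finally let $\varepsilon>0$ be sufficiently small, and put $\lambda=1-\varepsilon$. Choose an integer $m$ and a number $\vartheta$ with

$$m\equiv1\pmod P,\qquad\lambda^{m/4}\le\varepsilon^2,\qquad\sqrt\lambda\le\vartheta<1,\qquad\vartheta^m\ge3/4.$$

The dimension will be $n=m+3$. Through part b) of Lemma 6, all implied constants are independent of $\varepsilon$, $m$ and the indices.

Set $\sigma_k=\lambda^k\bar\sigma_k$, $\tau_k=\lambda^k\bar\tau_k$ and $h_k=\lambda^{-k}\bar h_k$, so that $\Delta u_k=\sigma_kh_k$. Define vectors in $E^2$ by

$$z_k^+=(\zeta_k^+,\eta_k^+)=\Big(-\frac{\Delta\gamma_k}{\sqrt{\sigma_k}},\sqrt{\sigma_k}\,h_k\Big),\qquad z_k^-=(\zeta_k^-,\eta_k^-)=\Big(\frac{\gamma_{k+1}}{\sqrt{\tau_k}},\sqrt{\tau_k}\,\Delta h_k\Big).$$

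Both are $O(\lambda^{-k/2})$. Let

$$R_k=\sum_{j=-\infty}^{k-1}\big(z_j^+(z_j^+)^T-z_j^-(z_j^-)^T\big)=\begin{pmatrix}b_k&-\gamma_kh_k\\-\gamma_kh_k&a_k\end{pmatrix},$$

where the off-diagonal sum telescopes. Summing the diagonal terms period by period gives $b_k=\lambda^{-k}(\bar b/\varepsilon+O(1))$ and $a_k=\lambda^{-k}(\bar a/\varepsilon+O(1))$. Hence $R_k$ is positive definite, and

$$R_k^{-1}=\varepsilon\lambda^k\big(\operatorname{diag}(1/\bar b,1/\bar a)+O(\varepsilon)\big).\tag{9}$$

We turn to the vectors. For two fixed vectors $\xi$ and $e$, call $(c\cdot\xi,v\cdot e)$ the *label* of a pair $(c,v)$. At each stage $k\ge1$ we maintain $g_k\cdot\xi=\gamma_k$, $d_k\cdot e=h_k$, and a frame consisting of

- two *stored* pairs, whose labels $z_1,z_2$ satisfy $z_1z_1^T+z_2z_2^T=R_k$;
- $m$ *waiting* pairs $(f_j,\lambda^{j/2}w_j)$, $k\le j<k+m$, with label zero.

Start with $H_1=I$, a unit vector $g_1$ and any frame. The requirements at stage 1 can be met, since they prescribe the products of $\xi$ with one basis and of $e$ with another. Take $x_1=0$ and $D(x)=u_1+e\cdot x$.

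At step $k$, combine the stored pairs with coefficients $z_1\cdot R_k^{-1}z_k^-$ and $z_2\cdot R_k^{-1}z_k^-$. The squares of these coefficients sum to $z_k^-\cdot R_k^{-1}z_k^-=O(\varepsilon)$. Add the $k$th waiting pair with the positive coefficient that makes the sum of squares one. The result $(c^-,v^-)$ has label $z_k^-$, and a rotation of these three pairs makes it a member of the frame. Put

$$x_{k+1}=x_k+\sigma_kd_k,\qquad g_{k+1}=\sqrt{\tau_k}\,c^-.$$

Then $D(x_{k+1})=u_{k+1}$ and $g_{k+1}\cdot\xi=\gamma_{k+1}$. By Lemma 1, $d_{k+1}\cdot e=h_{k+1}$, and $(c^-,v^-)$ is replaced by a pair $(c^+,v^+)$ with label $z_k^+$. The outer squares of the three labels now sum to $R_{k+1}$. Since the labels lie in $E^2$, another rotation makes one of them zero. That pair becomes waiting pair number $k+m$, with its sign chosen so that its coefficient in $(c^+,v^+)$ is nonnegative. The other two are stored. This completes the step.

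To estimate these vectors, define $\mu_k,\omega_k,p_k,r_k$ by

$$b_k\mu_k=C_k\xi,\qquad a_k\omega_k=V_ke,\qquad g_k=\gamma_k\mu_k+\lambda^{k/2}p_k,\qquad d_k=h_k\omega_k+r_k.$$

Duality gives $\sum(v_i\cdot e)c_i=e-h_kg_k$ and $\sum(c_i\cdot\xi)v_i=\xi-\gamma_kd_k$. Consider a combination, with unit coefficient vector, of the stored pairs and a pair $(f,w)$ of label zero. If it has label $z=(\zeta,\eta)$, these identities show that it equals

$$\begin{aligned}c&=\varphi f+\zeta\mu_k+(R_k^{-1}z)_2\,(e-h_k\lambda^{k/2}p_k),\\ v&=\varphi w+\eta\,\omega_k+(R_k^{-1}z)_1\,(\xi-\gamma_kr_k),\end{aligned}\qquad\varphi^2=1-z\cdot R_k^{-1}z.\tag{10}$$

This applies to $(c^-,v^-)$ at stage $k$ and to $(c^+,v^+)$ at stage $k+1$. In both cases $\varphi=1+O(\varepsilon)$.

Put $\hat c=c^--\zeta_k^-\mu_k$ and $\hat v=v^--\eta_k^-\omega_k$. Lemma 1, (2) and (3) give

$$\begin{aligned}c^+-\zeta_k^+\mu_k&=(p_k-\sqrt{\bar\tau_k}\,\hat c)/\sqrt{\bar\sigma_k},& v^+-\eta_k^+\omega_k&=\sqrt{\sigma_k}\,r_k,\\ b_{k+1}\Delta\mu_k&=\zeta_k^+(c^+-\zeta_k^+\mu_k)-\zeta_k^-\hat c,& a_{k+1}\Delta\omega_k&=\Delta u_k\,r_k-\eta_k^-\hat v,\\ \lambda^{(k+1)/2}p_{k+1}&=\sqrt{\tau_k}\,\hat c-\gamma_{k+1}\Delta\mu_k,& r_{k+1}&=r_k+\hat v/\sqrt{\tau_k}-h_{k+1}\Delta\omega_k.\end{aligned}$$

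Let $[X,Y,\dots]$ denote a linear combination of $X,Y,\dots$ with bounded scalar coefficients, and put $e_k=\lambda^{k/2}e$. Inserting (9) and (10) in the left column, we obtain

$$\begin{aligned}p_{k+1}&=\sqrt{\bar\tau_k}\,f_k+\varepsilon[f_k,p_k,e_k],\\ f_{k+m}&=(p_k-\sqrt{\bar\tau_k}\,f_k)/\sqrt{\bar\sigma_k}+\varepsilon[f_k,p_k,e_k],\\ \Delta\mu_k&=\varepsilon\lambda^{k/2}[f_k,p_k,\varepsilon e_k].\end{aligned}\tag{11}$$

The right column gives

$$\begin{aligned}r_{k+1}&=(1-\alpha_k)r_k+\chi_k\xi+[w_k],\\ w_{k+m}&=\lambda^{-m/2}[r_k,w_k,\xi],\\ \Delta\omega_k&=\varepsilon\lambda^k[r_k,w_k,\xi],\end{aligned}\tag{12}$$

where

$$\chi_k=\frac{\varepsilon\gamma_{k+1}}{\bar b\,\bar\tau_k}+O(\varepsilon^2),\qquad\alpha_k=\gamma_k\chi_k+\frac{\varepsilon\,\bar h_{k+1}\Delta u_k}{\bar a}+O(\varepsilon^2).$$

The idle steps ensure that $\bar h_{k+1}\Delta u_k\ge0$. Thus $\alpha_k/\varepsilon$ and $\chi_k/\varepsilon$ lie between positive constants.

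**Lemma 5:** Let $|\cdot|$ be any seminorm on $E^n$, and let $j\ge1$.

a) If $|p_j|$, $|e_j|$ and $|f_j|,\dots,|f_{j+m-1}|$ are at most $1$, then $|p_k|+|f_k|=O(\vartheta^{k-j})$ for $k\ge j$.

b) If $|r_j|,|\xi|\le1$ and $|w_j|,\dots,|w_{j+m-1}|\le\varepsilon$, then $|r_k|+|w_k|=O(\lambda^{-3(k-j)/4})$ for $k\ge j$.

*Proof:* a) We show inductively that $|f_k|\le W_k\vartheta^{k-j}$ and $|p_k|\le2BW_{k-1}\vartheta^{k-j}$. The initial data satisfy these bounds, and $|e_k|\le\vartheta^{k-j}$. By (8) and (11),

$$|p_{k+1}|\le(BW_k+O(\varepsilon))\vartheta^{k-j},\qquad|f_{k+m}|\le(W_{k+1}/2+O(\varepsilon))\vartheta^{k-j}.$$

Since $W_{k+m}=W_{k+1}$ and $\vartheta\ge\vartheta^m\ge3/4$, the bounds persist for small $\varepsilon$.

b) Put $E_k=\lambda^{-3(k-j)/4}$. We show that $|w_k|\le\varepsilon E_k$ and $|r_k|\le AE_k$ for a suitable constant $A\ge1$. By (12), $|r_{k+1}|\le(A+A_1\varepsilon)E_k$ with $A_1$ independent of $A$. This is at most $AE_{k+1}$ if $A\ge4A_1/3$. Also $|w_{k+m}|=O(\lambda^{m/4})E_{k+m}\le\varepsilon E_{k+m}$ for small $\varepsilon$. ∎

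For $i<j$ write $\Lambda_{ij}=\Lambda_{ji}=\sum_{k=i}^{j-1}\lambda^k$.

**Lemma 6:** There is a constant $c_0>0$, independent of $\varepsilon$ and $m$, such that the following statements hold.

a) For $j>i$, $\;g_i\cdot(x_j-x_i)\ge c_0\Lambda_{ij}$.

b) For $j<i$, $\;g_i\cdot(x_j-x_i)=O(\varepsilon)\Lambda_{ij}$.

c) For fixed $\varepsilon$ and $m$ there are vectors $\mu\ne0$, $\omega$ and $x^*$ with $u_kg_k-\mu=O(\vartheta^k\lambda^{k/2})$ and $x_k-u_k\omega\to x^*$.

*Proof:* a) Summation by parts gives

$$x_j-x_i=(u_j-u_i)\omega_i+\sum_{k=i}^{j-1}\big(\sigma_kr_k+(u_j-u_{k+1})\Delta\omega_k\big).\tag{13}$$

By duality at stage $i$, we have $g_i\cdot\omega_i=0$, $g_i\cdot r_i=1$, and $g_i\cdot w_k=0$ for $i\le k<i+m$. In this range $X_k=g_i\cdot r_k$ satisfies

$$X_{k+1}=(1-\alpha_k)X_k+\chi_k\gamma_i,$$

so it stays above a positive constant. The product of $g_i$ with the $k$th term of (13) is at least $\lambda^k(\bar\sigma_kX_k-O(\varepsilon)(X_k+1))$. This is at least $2c_0\lambda^k$ for a suitable $c_0$.

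By Lemma 5 b), applied to $|X|=|g_i\cdot X|$, the terms with $k\ge i+m$ contribute altogether $O(\lambda^i\lambda^{m/4}/\varepsilon)=O(\varepsilon\lambda^i)$. This proves a).

b) It suffices to show that $g_i\cdot d_j=O(\varepsilon)$ whenever $i>j$. Use the seminorm $|X|=\lambda^{j/2}|d_j\cdot X|$. Duality at stage $j$ gives $\mu_j\cdot d_j=0$, $|p_j|=1$, and $|f_k|=0$ for $j\le k<j+m$. Also $|e_j|=|\bar h_j|\le1$.

By Lemma 5 a), all $|p_k|$ and $|f_k|$ are $O(1)$. By (11), $|p_k|=O(\varepsilon)$ for $j<k\le j+m$. Hence

$$|\mu_i\cdot d_j|\le O(\varepsilon)\sum_{k\ge j}\lambda^{(k-j)/2}\big(|f_k|+|p_k|+\varepsilon\big)=O(\varepsilon)\big(1+\lambda^{m/2}/\varepsilon\big)=O(\varepsilon).$$

The remaining part of $g_i\cdot d_j$ has modulus $\lambda^{(i-j)/2}|p_i|$, which is also $O(\varepsilon)$.

c) Apply Lemma 5 with $j=1$ to a small multiple of the Euclidean norm. By (11), $\mu_k$ and $u_kg_k$ converge at the stated rate to a vector $\mu$, and $\mu\cdot\xi=1$. By (12), both $\sigma_kr_k$ and $\Delta\omega_k$ are $O(\lambda^{k/4})$. The last assertion follows from (13), with $\omega=\lim\omega_k$. ∎

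**Theorem 2:** For every $\bar\kappa>\kappa^*$ there are a dimension $n$, a polytope $S\subset E^n$, a twice continuously differentiable concave $N$, a linear $D$ and an admissible $x_1$ with the following properties. Both $N$ and $D$ are positive on $S$, and the spread is less than $\bar\kappa$. Starting with $H_1=I$, every line search of the DFP or BFGS method has a unique solution. The iterates approach a periodic orbit on a line segment, and $\lim q(x_k)<q_0$.

*Proof:* Carry out the construction with $\kappa^*<\kappa<\bar\kappa$.

a) Put $c_1=c_0/2\kappa$, $q_k=-c_1\lambda^k/\varepsilon$ for $k\ge1$, and

$$\ell_k(x)=q_kD(x)+u_kg_k\cdot(x-x_k).$$

Then $|q_j-q_i|=c_1\Lambda_{ij}$ and

$$\ell_i(x_j)-\ell_j(x_j)=u_ig_i\cdot(x_j-x_i)-u_j(q_j-q_i).$$

By Lemma 6, this is at least $(c_0-\kappa c_1)\Lambda_{ij}$ for $j>i$, and at least $(c_1-O(\varepsilon))\Lambda_{ij}$ for $j<i$. Fix $\varepsilon$ so small that all preceding estimates hold and both bounds are at least $c_1\Lambda_{ij}/2$. From now on constants may depend on $\varepsilon$ and $m$.

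The iterates are bounded. Hence, for a small $c_2>0$, the strictly concave functions $F_k(x)=\ell_k(x)-c_2\lambda^k\|x-x_k\|^2$ satisfy

$$F_i(x_j)-F_j(x_j)\ge\tfrac14c_1\lambda^{\min(i,j)}\qquad(i\ne j).\tag{14}$$

On bounded sets, $\nabla F_k-\mu$ is $O(\vartheta^k\lambda^{k/2})$ by Lemma 6 c). The same bound holds for $F_{k+1}-F_k$, because $\ell_{k+1}(x_k)-\ell_k(x_k)=u_k\Delta q_k$.

b) We join these functions by the usual regularized minimum. Choose a smooth even convex $\psi$ with $\psi(s)=|s|$ for $|s|\ge1$. Put $t_k=c_1\varepsilon\lambda^k/8$ and

$$\operatorname{m}_k(X,Y)=\tfrac12\big(X+Y-t_k\psi((X-Y)/t_k)\big).$$

This function is concave, and its partial derivatives are nonnegative with sum one. It differs from $\min(X,Y)$ by at most $t_k$, and equals it when $|X-Y|\ge t_k$. Define smooth concave functions by

$$N_K^K=F_K,\qquad N_k^K=\operatorname{m}_k(F_k,N_{k+1}^K)\quad(k<K).$$

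The following estimates are uniform on bounded sets. Since $|N_k^{K+1}-N_k^K|\le|F_{K+1}-F_K|+t_K$, the limit $N_k=\lim_KN_k^K$ exists.

The gradient of $N_k^K$ is a convex combination of the $\nabla F_i$ with $i\ge k$. Its Hessian is a convex combination of $\nabla^2F_k$ and $\nabla^2N_{k+1}^K$, plus a term of size

$$O\big(\|\nabla F_k-\nabla N_{k+1}^K\|^2/t_k\big)=O(\vartheta^{2k}).$$

Thus $\nabla^2N_k^K=O(\vartheta^{2k})$ uniformly in $K$. In particular, the gradients converge uniformly as $K\to\infty$.

For fixed $k$, the function $N_1^K$ is a fixed smooth function of $(x,N_k^K(x))$, whose derivative in the last argument lies in $[0,1]$. By the chain rule, $\nabla^2N_1^K$ is the sum of a uniformly convergent sequence and a term $O(\vartheta^{2k})$. As $k$ is arbitrary, these Hessians form a uniform Cauchy sequence. Hence $N=N_1$ is concave and twice continuously differentiable.

c) By (14) and $\sum_{i\ge j}t_i=c_1\lambda^j/8$, we have $N_{j+1}(x_j)>F_j(x_j)+t_j$. Also $F_i(x_j)>F_j(x_j)+t_i$ for $i<j$. Therefore $N=F_j$ near $x_j$, so that $q(x_j)=q_j$ and $\nabla q(x_j)=g_j$.

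Choose a polytope $S$ that contains the closure of the iterates in its interior, and on which $D$ is positive with spread less than $\bar\kappa$. Write it as $\{L_i\le0\text{ for all }i\}$ with affine $L_i$, and take $t>0$ such that $L_i\le-2t$ at all iterates. Subtract from $N$ a large multiple of $\sum_i\max(0,L_i+t)^3$. This preserves concavity, the two continuous derivatives, and the values near the iterates. It makes $q<q_1$ on the boundary of $S$, so $x_1$ is admissible.

On the line through $x_k$ and $x_{k+1}$, the concave function $N-q_{k+1}D$ has value and derivative zero at $x_{k+1}$, and is strictly concave nearby. Thus $x_{k+1}$ is the unique maximizer of $q$ on that line within $S$. By Lemma 1, either method generates precisely our sequence.

By Lemma 6 c), the sequence approaches the periodic orbit $x^*+u_k\omega$. At these interior points $\nabla q=\mu/u_k\ne0$, so the limiting value is not optimal. Finally, adding a large multiple of $D$ makes $N$ positive on $S$ and changes $q$ only by a constant. ∎

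## 5. Concluding Remarks

Under the assumptions of Section 2, Theorems 1 and 2 show that the variable metric method solves all programs of spread at most $\kappa$, in all dimensions, if and only if $\kappa\le\kappa^*$.

No such restriction arises in the parametric algorithm of [4]. If $\bar x$ is admissible, the subproblem of maximizing $N-q(\bar x)D$ has the same level set through $\bar x$ and has spread one. The variable metric method therefore converges on each subproblem started in this way, even for the programs of Theorem 2.

In those programs $q_{k+1}-q_k$ is at least a fixed positive multiple of $\sigma_k$. Their steps thus satisfy the strong Wolfe conditions with a sufficiently small first constant and any second constant.

Theorem 2 applies to every class containing the concave-linear programs, in particular to the concave-convex class of [4]. Theorem 1 has been proved only for linear denominators and exact searches. The dimension of our examples is large, and we have not determined the threshold in a fixed dimension or for smoother numerators.

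## Appendix

The construction uses the subdivision, $\theta$ and $\tau^\circ$ only through the inequalities $\bar a>0$ and $\bar b>0$. For $\kappa=6$ these can be met with the three points $1,2,6$. Take $\theta=4/17$ and $\tau^\circ=300$. One period is then:

| $u_k\to u_{k+1}$ | $1\to2$ | $2\to6$ | $6\to6$ | $6\to6$ | $6\to2$ | $2\to1$ | $1\to1$ | $1\to1$ |
|---|---|---|---|---|---|---|---|---|
| $\bar h_k$ | $1$ | $1$ | $0$ | $0$ | $-1$ | $-1$ | $0$ | $0$ |
| $\bar\sigma_k$ | $1$ | $4$ | $\sigma^\circ$ | $\sigma^\circ$ | $4$ | $1$ | $\sigma^\circ$ | $\sigma^\circ$ |
| $\bar\tau_k$ | $300$ | $17/24$ | $300$ | $17/24$ | $300$ | $17/4$ | $300$ | $17/4$ |

We find

$$8\bar a=10-\frac{119}{12}=\frac1{12},\qquad8\bar b=\frac59-\frac{28}{51}-\frac{55}{36\cdot300}=\frac1{153}-\frac{11}{2160}>0.$$

Section 4 therefore yields a program whose iterates have exactly three limit points. These are collinear and nonoptimal, and the denominator takes the values $1$, $2$ and $6$ at them.
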